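# A Short Proof of the Limit Theorem for Noise Ceiling Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Models of the brain are ranked by how well they predict neural recordings. These scores are read against a noise ceiling, which must itself be estimated from repeated trials. Maier, Gruaz, Schrimpf and Brea (2026) derived closed forms for four estimators from one general limit theorem. It states that a bounded, locally smooth function of the empirical means and covariances of recordings of length $T$ has bias and mean squared error of order $1/T$, uniformly in the number of trials. Their proof carries two kinds of error through a specially adapted delta method. Here, we prove the full theorem with one kind of error, under the same assumptions and with explicit constants. The key fact is that centering a sequence cannot increase its mean square. It controls the one troublesome term at the outset, after which the theorem follows by taking expectations in two pointwise inequalities. The same inequalities give the four closed forms without clipping arguments.

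## 1 Introduction

Artificial neural networks are routinely compared with the brain by using their activations to predict recorded responses (Yamins et al., 2014; Schrimpf et al., 2018). Part of every recording is noise, so even a perfect model correlates imperfectly with the data. The correlation it would reach is the noise ceiling. Any error in estimating this ceiling passes into the normalized brain score.

Several estimators are in use. Sahani and Linden (2002) estimated stimulus-driven power from repeated trials. Hsu et al. (2004) worked with split-half correlations, and Schoppe et al. (2016) gave a direct formula based on signal power. Lage-Castellanos et al. (2019) compared such methods for fMRI. Maier et al. (2026) analyzed four estimators in a model that allows different signals in different trials and nonstationary, temporally correlated noise. Their closed forms all rest on their Theorem 1, the general limit theorem. Theirs is the only earlier proof of it that we know.

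The theorem belongs to the delta method for moments. Cramér (1946) expanded the mean and variance of functions of sample moments, Hurt (1976) treated general statistics, and Oehlert (1992) considered polynomially bounded functions. Pinelis and Molzon (2016) used local quadratic remainder bounds in normed spaces to study normal approximation. Bounding the variance of a nonstationary time average by summing covariances is folklore (see Shalizi, 2022). The particular obstacle here is that an empirical covariance contains a product of two noise means. The assumptions say nothing explicit about the four-point correlations in its second moment. Maier et al. therefore bound this product only in absolute mean and track it separately throughout their proof.

In this work, we remove that obstacle with a one-line comparison between the centered and uncentered variance of the noise. What remains is a standard Taylor argument. The complete proof consists of Lemma 1, Lemma 2 and Theorem 1 in Appendix A.2, and it uses no result of Maier et al. We then rederive their closed forms as applications. The model, the statements and the algebra of the leading terms are theirs. Our contribution is the shorter route to the error bounds.

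## 2 Background

We consider one recording unit, observed in $n$ trials $\mathbf v^{(1)},\dots,\mathbf v^{(n)}\in\mathbb R^T$. For sequences of length $T$, products are taken entrywise, and

$$\langle\mathbf x\rangle:=\frac1T\sum_{t=1}^Tx_t,\qquad \tilde{\mathbf x}:=\mathbf x-\langle\mathbf x\rangle,\qquad \widehat{\mathrm{Cov}}(\mathbf x,\mathbf y):=\langle\tilde{\mathbf x}\mathbf y\rangle .$$

We write $\widehat{\mathrm{Var}}$ and $\widehat{\mathrm{Corr}}$ for the associated variance and correlation, the latter being $0$ if a variance vanishes. For non-empty $A\subseteq[n]$, $\mathbf v^A$ is the average of the trials in $A$. We put $\bar{\mathbf v}:=\mathbf v^{[n]}$ and $[x]_+:=\max(0,x)$.

**Noise Ceiling** A star marks the noise-free version of a recording, defined in Sec. 3.1. The two ceilings of interest are

$$NC^{\mathrm{mean}}:=\widehat{\mathrm{Corr}}(\bar{\mathbf v}^*,\bar{\mathbf v}),\qquad NC^{\mathrm{single}}_\ell:=\widehat{\mathrm{Corr}}(\mathbf v^{*(\ell)},\mathbf v^{(\ell)}).$$

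Their estimators require $n\ge2$.

### 2.1 Noise Ceiling for Trial-Averaged Responses

With each trial centered over time, the **across-trial variance (ATV)** estimator is

$$\widehat{NC}^{\mathrm{ATV}}:=\sqrt{\left[1-\frac{\sum_\ell\widehat{\mathrm{Var}}(\mathbf v^{(\ell)}-\bar{\mathbf v})}{n(n-1)\widehat{\mathrm{Var}}(\bar{\mathbf v})}\right]_+},$$

or $0$ if the denominator vanishes.

For even $n$, let $\mathcal S$ be a fixed collection of $r\ge1$ splits $(A,B)$ of the trials into equal halves. The **split-half estimator with Spearman–Brown correction (SHSB)** is

$$\widehat{NC}^{\mathrm{SHSB}}:=\sqrt{\left[\frac1r\sum_{(A,B)\in\mathcal S}\frac{2\hat\rho_{AB}}{1+\hat\rho_{AB}}\right]_+},\qquad \hat\rho_{AB}:=\widehat{\mathrm{Corr}}(\mathbf v^A,\mathbf v^B).$$

A term with $\hat\rho_{AB}=-1$ is read as $-\infty$.

### 2.2 Noise Ceiling for Single-Trial Responses

The **leave-one-out correlation (LOOC)** and the **trial-to-mean correlation (TTMC)** are

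$$\widehat{NC}^{\mathrm{LOOC}}_\ell:=\widehat{\mathrm{Corr}}(\mathbf v^{(\ell)},\mathbf v^{[n]\setminus\{\ell\}}),\qquad \widehat{NC}^{\mathrm{TTMC}}_\ell:=\widehat{\mathrm{Corr}}(\mathbf v^{(\ell)},\bar{\mathbf v}).$$

## 3 Results

### 3.1 Generative Model of Brain Recordings

We adopt the model of Maier et al. All probabilities are conditional on the attributes of the trials, such as the identity of the subject. Each trial is the sum of a deterministic signal $\mathbf v^{*(\ell)}:=\mathbb E\,\mathbf v^{(\ell)}$ and a mean-zero noise $\boldsymbol\eta^{(\ell)}$. Its noise level is $\sigma_\ell^2:=\mathbb E\langle(\boldsymbol\eta^{(\ell)})^2\rangle$, and $\bar\sigma^2$ is the average of these levels over trials.

**Latent signals** Choose a basis of the span of the centered signals that is orthonormal for $\langle\mathbf x\mathbf y\rangle$. Let $w^{(\ell)}$ be the coordinate vector of the centered signal of trial $\ell$. Write $\bar w^A$ for the average of these vectors over $A$, and $\bar w:=\bar w^{[n]}$. Orthonormality gives $\widehat{\mathrm{Cov}}(\mathbf v^{*A},\mathbf v^{*B})=\bar w^A\cdot\bar w^B$.

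**Notation and assumptions** The signals are bounded and the noises of different trials are independent. Both the noise and its square have summable autocovariances (Assumptions 1–4). The symbols $\varepsilon_T$ and $\varepsilon_T^{\max}$ stand for random errors with

$$|\mathbb E\varepsilon_T|,\ \mathbb E\varepsilon_T^2\le \frac cT,\qquad |\mathbb E\varepsilon_T^{\max}|\le\Big(\frac cT\Big)^{1/4},\qquad \mathbb E(\varepsilon_T^{\max})^2\le\Big(\frac cT\Big)^{1/2},$$

where $c$ is independent of $T$ and $n$.

### 3.2 The General Limit Theorem

Let $\hat{\mathbf Z}_T$ be a vector of empirical means and covariances of trial averages, and let $\mathbf z_T$ be its population counterpart. Theorem 1 states that

$$F(\hat{\mathbf Z}_T)=F(\mathbf z_T)+\varepsilon_T$$

whenever $F$ is smooth near $\mathbf z_T$ and bounded on the values of $\hat{\mathbf Z}_T$.

The proof first reduces to single trials. There, every error term but one is linear in a noise sequence, with coefficients independent of that sequence, and a single estimate covers all such terms. The exception is $V=\widehat{\mathrm{Var}}(\boldsymbol\eta)$. We compare it with $Q=\langle\boldsymbol\eta^2\rangle$. Since $0\le V\le Q$,

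$$(V-\sigma^2)^2\le(Q-\sigma^2)^2+2\sigma^2(Q-V).\tag{1}$$

The squared noise mean $Q-V=\langle\boldsymbol\eta\rangle^2$ enters the right side only to the first power, so its second moment is never needed.

### 3.3 Noise Ceiling for Trial-Averaged Responses

Under the non-degeneracy conditions of Appendix A.3,

$$NC^{\mathrm{mean}}=\sqrt{\frac{|\bar w|^2}{|\bar w|^2+\bar\sigma^2/n}}+\varepsilon_T.\tag{2}$$

**ATV and SHSB estimators** Each estimator equals $\sqrt{[x]_+}+\varepsilon_T^{\max}$, and the error improves to $\varepsilon_T$ when $x$ stays above a positive constant. The respective values of $x$ are

$$x^{\mathrm{ATV}}=\frac{|\bar w|^2-H/(n-1)}{|\bar w|^2+\bar\sigma^2/n},\qquad x^{\mathrm{SHSB}}=\frac1r\sum_{(A,B)\in\mathcal S}\frac{|\bar w|^2-\frac14|\bar w^A-\bar w^B|^2}{|\bar w|^2+\bar\sigma^2/n-\frac14(\tau_A-\tau_B)^2}.\tag{3}$$

Here $H:=\frac1n\sum_\ell|w^{(\ell)}-\bar w|^2$ measures heterogeneity across trials, and

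$$\tau_A:=\Big(|\bar w^A|^2+|A|^{-2}\sum_{\ell\in A}\sigma_\ell^2\Big)^{1/2}$$

is the population standard deviation of $\mathbf v^A$.

### 3.4 Noise Ceiling for Single-Trial Responses

With $B=[n]\setminus\{\ell\}$, Appendix A.4 gives

$$NC^{\mathrm{single}}_\ell=\frac{|w^{(\ell)}|}{\tau_{\{\ell\}}}+\varepsilon_T,\qquad \widehat{NC}^{\mathrm{LOOC}}_\ell=\frac{w^{(\ell)}\cdot\bar w^{B}}{\tau_{\{\ell\}}\tau_B}+\varepsilon_T,\qquad \widehat{NC}^{\mathrm{TTMC}}_\ell=\frac{w^{(\ell)}\cdot\bar w+\sigma_\ell^2/n}{\tau_{\{\ell\}}\tau_{[n]}}+\varepsilon_T.\tag{4}$$

## 4 Discussion

We have shown that the empirical means and covariances themselves have bias and mean squared error of order $1/T$. For covariances of noisy recordings, the original proof does not establish this mean square bound. Once it is available, the machinery built to work without it can be dropped (Table 1).

**Table 1:** The two proofs compared.

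| Step | Maier et al. (2026) | This work |
|---|---|---|
| Noise mean, signal–noise and cross-trial terms | Three variance computations | One estimate |
| Product of noise means | A second kind of error, carried throughout | Absorbed by (1) |
| Delta method | Good event, two Markov bounds, Cauchy–Schwarz on the bad event, four-term bias decomposition | Two pointwise inequalities |
| Assembling the statistics | Five cases | One expansion for single trials |
| ATV and SHSB | Clipped functions, and a further tail estimate for averages over splits | The same inequalities, in a suitable norm |

**Limitations** The rates are those of Maier et al., and we have not optimized the constants. Correlated trials and long-memory noise are excluded, as they are in the original theorem. We do not treat leave-one-out prediction, which that theorem does not cover.

## A Mathematical derivations

### A.1 Statement on AI use

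The text and proofs of this paper were produced by an AI model (Claude).

### A.2 Large $T$ Convergence Rate

We write $\|X\|_2:=(\mathbb EX^2)^{1/2}$ and $\gamma_\ell(t,s):=\mathrm{Cov}(\eta_t^{(\ell)},\eta_s^{(\ell)})$.

**Definition 1** (statistics and population counterparts). Let $A,B\subseteq[n]$ be non-empty, $\mathbf x\in\{\mathbf v^A,\mathbf v^{*A}\}$ and $\mathbf y\in\{\mathbf v^B,\mathbf v^{*B}\}$. A *statistic* $S$ is $\langle\mathbf x\rangle$, or $\widehat{\mathrm{Cov}}(\mathbf x,\mathbf y)$, or an average of any number of such quantities. Its *population counterpart* $\overline S$ is defined by

$$\overline{\langle\mathbf x\rangle}:=\langle\mathbf v^{*A}\rangle,\qquad \overline{\mathrm{Cov}}(\mathbf x,\mathbf y):=\widehat{\mathrm{Cov}}(\mathbf v^{*A},\mathbf v^{*B})+\begin{cases}\dfrac{1}{|A||B|}\displaystyle\sum_{\ell\in A\cap B}\sigma_\ell^2&\text{if neither is starred},\\[1ex]0&\text{otherwise},\end{cases}$$

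and is extended to averages by averaging.

The following hold for all $\ell$ and $t$, with finite constants $M,C,K_4$.

**Assumption 1** (independence). The sequences $\boldsymbol\eta^{(1)},\dots,\boldsymbol\eta^{(n)}$ are independent.

**Assumption 2** (bounded signals). $|v_t^{*(\ell)}|\le M$.

**Assumption 3** (short memory of the noise). $\sum_s|\gamma_\ell(t,s)|\le C$. In particular, $\sigma_\ell^2\le C$.

**Assumption 4** (short memory of the squared noise). The noise has finite fourth moments, and $\sum_s\big|\mathrm{Cov}\big((\eta_t^{(\ell)})^2,(\eta_s^{(\ell)})^2\big)\big|\le K_4$.

**Lemma 1** (noise statistics). Fix a trial and omit its index.

(a) If $\mathbf u$ is square integrable and independent of $\boldsymbol\eta$, then $\mathbb E\langle\mathbf u\boldsymbol\eta\rangle=0$ and $\mathbb E\langle\mathbf u\boldsymbol\eta\rangle^2\le\frac CT\,\mathbb E\langle\mathbf u^2\rangle$.

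(b) The variance $V:=\widehat{\mathrm{Var}}(\boldsymbol\eta)$ satisfies $|\mathbb EV-\sigma^2|\le C/T$ and $\mathbb E(V-\sigma^2)^2\le(K_4+2C^2)/T$.

*Proof.* (a) The mean vanishes by independence. For the second moment, we use $|u_tu_s|\le(u_t^2+u_s^2)/2$ and the symmetry of $\gamma$, as in the Schur test:

$$\mathbb E\langle\mathbf u\boldsymbol\eta\rangle^2=\frac1{T^2}\sum_{t,s}\mathbb E[u_tu_s]\,\gamma(t,s)\le\frac1{T^2}\sum_t\mathbb E[u_t^2]\sum_s|\gamma(t,s)|\le\frac CT\,\mathbb E\langle\mathbf u^2\rangle.$$

(b) Let $Q:=\langle\boldsymbol\eta^2\rangle$. Then $\mathbb EQ=\sigma^2$, and $\mathrm{Var}\,Q\le K_4/T$ by Assumption 4. Part (a) with $\mathbf u=\mathbf 1$ shows that $Q-V=\langle\boldsymbol\eta\rangle^2$ has mean in $[0,C/T]$, which is the first claim. Since $0\le V\le Q$,

$$(Q-\sigma^2)^2+2\sigma^2(Q-V)-(V-\sigma^2)^2=Q^2-V^2\ge0 .$$

Taking expectations gives $\mathbb E(V-\sigma^2)^2\le K_4/T+2\sigma^2C/T$, and $\sigma^2\le C$. ∎

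The next lemma is the standard Taylor bound. It holds for any norm $|\cdot|$ on $\mathbb R^d$; norms are Euclidean unless we say otherwise. Call $F$ *$(\delta,L_1,L_2)$-smooth at $\mathbf z$* if it is $C^2$ near the closed ball of radius $\delta$ about $\mathbf z$, with $|F'\mathbf h|\le L_1|\mathbf h|$ and $|F''(\mathbf h,\mathbf h)|\le L_2|\mathbf h|^2$ on that ball.

**Lemma 2** (delta method). Let $\hat{\mathbf Z}=\mathbf z+\mathbf D$, with $\mathbf z$ deterministic and $\mathbf D$ square integrable. Suppose that $|F(\mathbf z)|\le U$ and $|F(\hat{\mathbf Z})|\le U$ almost surely. Put

$$\varepsilon:=F(\hat{\mathbf Z})-F(\mathbf z),\qquad\Lambda_1:=L_1+2U/\delta,\qquad\Lambda_2:=L_2/2+\Lambda_1/\delta.$$

(a) If $F$ is $L_1$-Lipschitz on the closed ball of radius $\delta$ about $\mathbf z$, then $\mathbb E\varepsilon^2\le\Lambda_1^2\,\mathbb E|\mathbf D|^2$.

(b) If $F$ is $(\delta,L_1,L_2)$-smooth at $\mathbf z$, then (a) applies, and also $|\mathbb E\varepsilon|\le L_1|\mathbb E\mathbf D|+\Lambda_2\,\mathbb E|\mathbf D|^2$.

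*Proof.* It suffices to take expectations in the pointwise bounds

$$\varepsilon^2\le\Lambda_1^2|\mathbf D|^2,\qquad|\varepsilon-F'(\mathbf z)\mathbf D|\le\Lambda_2|\mathbf D|^2,$$

the second being needed only for (b). When $|\mathbf D|\le\delta$, they follow from the Lipschitz property and Taylor's theorem. When $|\mathbf D|>\delta$, they follow from

$$2U+L_1|\mathbf D|\le\Lambda_1|\mathbf D|\le\Lambda_2|\mathbf D|^2.\qquad∎$$

**Theorem 1** (general limit theorem; Maier et al., 2026). Suppose that Assumptions 1–4 hold. Let $\hat{\mathbf Z}_T$ be a vector of $d$ statistics whose population counterpart $\mathbf z_T$ lies in a compact set $\mathcal K$ for all $T$. Let $F:\mathbb R^d\to\mathbb R$ be measurable, and $C^2$ on an open set containing the closed $\delta$-neighborhood $\mathcal K_\delta$ of $\mathcal K$, where $\delta>0$. Let $L_1$ and $L_2$ bound the norm of its gradient and the operator norm of its Hessian on $\mathcal K_\delta$. Suppose that $|F(\mathbf z_T)|\le U$ and $|F(\hat{\mathbf Z}_T)|\le U$ almost surely.

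Then $\varepsilon_T:=F(\hat{\mathbf Z}_T)-F(\mathbf z_T)$ satisfies

$$|\mathbb E\varepsilon_T|\le\frac{\sqrt d\,L_1C+d\Lambda_2\kappa^2}{T},\qquad\mathbb E\varepsilon_T^2\le\frac{d\Lambda_1^2\kappa^2}{T},$$

where $\kappa:=(1+2M)\sqrt C+\sqrt{K_4+2C^2}$ and $\Lambda_1,\Lambda_2$ are as in Lemma 2. The constants depend only on $M,C,K_4,d,\delta,U,L_1,L_2$. They involve neither $n$ nor the number of terms in an average.

*Proof.* We show that every statistic satisfies

$$|\mathbb E(S-\overline S)|\le C/T,\qquad\|S-\overline S\|_2\le\kappa/\sqrt T.\tag{5}$$

Then $\mathbf D=\hat{\mathbf Z}_T-\mathbf z_T$ has $|\mathbb E\mathbf D|\le\sqrt d\,C/T$ and $\mathbb E|\mathbf D|^2\le d\kappa^2/T$, and Lemma 2 gives the theorem.

By linearity and bilinearity, $S$ is a convex combination of means and covariances of single trials, and $\overline S$ is the same combination of their counterparts. Convex combinations preserve (5) by the triangle inequality. We may therefore take $\mathbf x=\mathbf a+\boldsymbol\xi$ and $\mathbf y=\mathbf b+\boldsymbol\zeta$, where $\mathbf a,\mathbf b$ are single-trial signals and each of $\boldsymbol\xi,\boldsymbol\zeta$ is either zero or the noise of the corresponding trial.

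For $S=\langle\mathbf x\rangle$, the error is $\langle\boldsymbol\xi\rangle$, and Lemma 1(a) with $\mathbf u=\mathbf 1$ gives (5). For $S=\widehat{\mathrm{Cov}}(\mathbf x,\mathbf y)$,

$$S-\overline S=\langle\tilde{\mathbf a}\boldsymbol\zeta\rangle+\langle\tilde{\mathbf b}\boldsymbol\xi\rangle+\big[\langle\tilde{\boldsymbol\xi}\boldsymbol\zeta\rangle-s\big],$$

where $s=\sigma_\ell^2$ if $\boldsymbol\xi$ and $\boldsymbol\zeta$ are both the noise of one trial $\ell$, and $s=0$ otherwise.

Since $\langle\tilde{\mathbf a}^2\rangle,\langle\tilde{\mathbf b}^2\rangle\le M^2$, Lemma 1(a) shows that each of the first two terms has mean zero and $L^2$ norm at most $M\sqrt{C/T}$. If $\boldsymbol\xi$ and $\boldsymbol\zeta$ are the noise of one trial, Lemma 1(b) bounds the bracket. Otherwise they are independent and $\mathbb E\langle\tilde{\boldsymbol\xi}^2\rangle\le C$, so by Lemma 1(a) the bracket has mean zero and $L^2$ norm at most $C/\sqrt T$. Adding the three bounds proves (5). ∎

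The proof of the theorem is complete. The rest of the appendix applies it to the estimators, under Assumptions 1–4. We put $R:=M^2+C$, which bounds every population covariance in absolute value. The number $a_0>0$ is fixed, and all hypotheses are required for every $T$.

**Corollary 1** (correlations). Let $\mathbf x,\mathbf y$ be as in Definition 1, with $|\bar w^A|^2,|\bar w^B|^2\ge a_0$. Then

$$\widehat{\mathrm{Corr}}(\mathbf x,\mathbf y)=\frac{\overline{\mathrm{Cov}}(\mathbf x,\mathbf y)}{\sqrt{\overline{\mathrm{Cov}}(\mathbf x,\mathbf x)\,\overline{\mathrm{Cov}}(\mathbf y,\mathbf y)}}+\varepsilon_T,$$

with $c$ depending only on $M,C,K_4,a_0$.

*Proof.* Apply Theorem 1 to the covariance and the two variances. Take $F(\mathbf u)=u_1/\sqrt{u_2u_3}$ for $u_2,u_3>0$ and $F=0$ elsewhere, with $\mathcal K=[-R,R]\times[a_0,R]^2$, $\delta=a_0/2$ and $U=R/a_0\ge1$. ∎

**Lemma 3** (thresholded functions). In any norm, let $\hat{\mathbf Z}=\mathbf z+\mathbf D$ with $|\mathbb E\mathbf D|\le\beta/T$ and $\mathbb E|\mathbf D|^2\le\beta/T$. Let $\Phi:\mathbb R^d\to[-\infty,\infty)$ be $(\delta,L_1,L_2)$-smooth at $\mathbf z$, with $\Phi(\hat{\mathbf Z}),\Phi(\mathbf z)\le1$. Then

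$$\sqrt{[\Phi(\hat{\mathbf Z})]_+}=\sqrt{[\Phi(\mathbf z)]_+}+\varepsilon_T^{\max}.$$

If $\Phi(\mathbf z)\ge f_{\min}>0$, the error is of type $\varepsilon_T$. The constants depend only on $\beta,\delta,L_1,L_2$ and, in the second claim, $f_{\min}$.

*Proof.* Let $\varepsilon$ be the error and $\Delta:=[\Phi(\hat{\mathbf Z})]_+-[\Phi(\mathbf z)]_+$. Lemma 2(a), applied to $[\Phi]_+$ with $U=1$, gives $\mathbb E\Delta^2\le\Lambda_1^2\beta/T$. Since $(\sqrt x-\sqrt y)^2\le|x-y|$ for $x,y\ge0$,

$$|\mathbb E\varepsilon|^2\le\mathbb E\varepsilon^2\le\mathbb E|\Delta|\le(\Lambda_1^2\beta/T)^{1/2}.$$

For the second claim, shrink $\delta$ until $L_1\delta\le f_{\min}/2$. Then $\Phi\ge f_{\min}/2$ on the ball. The chain rule bounds the first two derivatives of $\sqrt\Phi$ there in terms of $L_1,L_2,f_{\min}$, and Lemma 2(b) applies to $\sqrt{[\Phi]_+}$ with $U=1$. ∎

### A.3 Trial-averaged noise ceiling

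In this section and the next, $c$ depends only on $M,C,K_4,a_0$, and on $f_{\min}$ where it appears.

**Proposition 1** (true ceiling and ATV). If $|\bar w|^2\ge a_0$, then (2) holds and $\widehat{NC}^{\mathrm{ATV}}=\sqrt{[x^{\mathrm{ATV}}]_+}+\varepsilon_T^{\max}$. The last error is $\varepsilon_T$ if $x^{\mathrm{ATV}}\ge f_{\min}>0$.

*Proof.* Equation (2) is Corollary 1 for $(\bar{\mathbf v}^*,\bar{\mathbf v})$. For ATV, take

$$\hat{\mathbf Z}=\Big(\widehat{\mathrm{Var}}(\bar{\mathbf v}),\ \frac1n\sum_\ell\widehat{\mathrm{Var}}(\mathbf v^{(\ell)})\Big),\qquad\Phi(\mathbf u)=1-\frac{u_2-u_1}{(n-1)u_1},$$

with $\Phi=0$ for $u_1\le0$. Since $\sum_\ell\widehat{\mathrm{Var}}(\mathbf v^{(\ell)}-\bar{\mathbf v})=n(\hat Z_2-\hat Z_1)\ge0$, the estimator is $\sqrt{[\Phi(\hat{\mathbf Z})]_+}$ and $\Phi(\hat{\mathbf Z})\le1$. The population counterpart is

$$\mathbf z=\big(|\bar w|^2+\bar\sigma^2/n,\ |\bar w|^2+H+\bar\sigma^2\big)\in[a_0,R]^2,$$

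so $\Phi(\mathbf z)=x^{\mathrm{ATV}}\le1$. Within distance $a_0/2$ of this square, the first two derivatives of $\Phi$ are bounded uniformly in $n\ge2$. Now use (5) and Lemma 3. ∎

**Proposition 2** (SHSB). Suppose that every split in $\mathcal S$ satisfies $|\bar w^A|^2,|\bar w^B|^2\ge a_0$ and $\bar w^A\cdot\bar w^B\ge0$. Then $\widehat{NC}^{\mathrm{SHSB}}=\sqrt{x^{\mathrm{SHSB}}}+\varepsilon_T^{\max}$. The error is $\varepsilon_T$ if $x^{\mathrm{SHSB}}\ge f_{\min}>0$.

*Proof.* Stack the triples $\big(\widehat{\mathrm{Cov}}(\mathbf v^A,\mathbf v^B),\widehat{\mathrm{Var}}(\mathbf v^A),\widehat{\mathrm{Var}}(\mathbf v^B)\big)$ into $\hat{\mathbf Z}\in\mathbb R^{3r}$, and use the maximum norm. Let $D_{\ell\ell'}$ be the difference between $\widehat{\mathrm{Cov}}(\mathbf v^{(\ell)},\mathbf v^{(\ell')})$ and its counterpart. Each coordinate of $\mathbf D=\hat{\mathbf Z}-\mathbf z$ is an average of $n^2/4$ of these differences. Hence, as Maier et al. also observe,

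$$|\mathbf D|_\infty\le\frac4{n^2}\sum_{\ell,\ell'}|D_{\ell\ell'}|.$$

By (5), $|\mathbb E\mathbf D|_\infty\le C/T$ and $\mathbb E|\mathbf D|_\infty^2\le16\kappa^2/T$.

Let $\Phi$ be the average over the $r$ triples of $f(\mathbf u)=2u_1/(u_1+\sqrt{u_2u_3})$, with the conventions of Sec. 2 at degenerate points. The estimator is $\sqrt{[\Phi(\hat{\mathbf Z})]_+}$, and $\Phi(\hat{\mathbf Z})\le1$.

The population triple of a split is $(\bar w^A\cdot\bar w^B,\tau_A^2,\tau_B^2)\in[0,R]\times[a_0,R]^2$. At this point $0\le f\le1$ by Cauchy–Schwarz. Within distance $a_0/4$ of the box, $u_2,u_3\ge3a_0/4$ and the denominator of $f$ is at least $a_0/2$. Thus $f$ is $(a_0/4,L_1,L_2)$-smooth at each population triple, with $L_1,L_2$ depending only on $R,a_0$. In the maximum norm, the average $\Phi$ inherits the same bounds for every $r$. Lemma 3 therefore applies.

It remains to evaluate $\Phi(\mathbf z)$. From $\bar w=(\bar w^A+\bar w^B)/2$ we get

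$$\bar w^A\cdot\bar w^B=|\bar w|^2-\tfrac14|\bar w^A-\bar w^B|^2,\qquad 2\,\bar w^A\cdot\bar w^B+\tau_A^2+\tau_B^2=4\big(|\bar w|^2+\bar\sigma^2/n\big).$$

The second identity gives

$$\bar w^A\cdot\bar w^B+\tau_A\tau_B=2\big(|\bar w|^2+\bar\sigma^2/n-\tfrac14(\tau_A-\tau_B)^2\big).$$

Hence $\Phi(\mathbf z)=x^{\mathrm{SHSB}}$. ∎

### A.4 Single-trial noise ceiling

**Proposition 3** (true ceiling, LOOC and TTMC). If $|w^{(\ell)}|^2\ge a_0$, the first formula in (4) holds. The second holds if also $|\bar w^{[n]\setminus\{\ell\}}|^2\ge a_0$, and the third if also $|\bar w|^2\ge a_0$.

*Proof.* Apply Corollary 1 to $(\mathbf v^{*(\ell)},\mathbf v^{(\ell)})$, to $(\mathbf v^{(\ell)},\mathbf v^{[n]\setminus\{\ell\}})$ and to $(\mathbf v^{(\ell)},\bar{\mathbf v})$. By Definition 1, their population covariances are $|w^{(\ell)}|^2$, $w^{(\ell)}\cdot\bar w^{[n]\setminus\{\ell\}}$ and $w^{(\ell)}\cdot\bar w+\sigma_\ell^2/n$. The population variances of $\mathbf v^A$ and $\mathbf v^{*A}$ are $\tau_A^2$ and $|\bar w^A|^2$. ∎
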